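\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\MinRMC}{\textnormal{\textsc{MinRMC}}}
\newcommand{\MinLRMC}{\textnormal{\textsc{MinLRMC}}}
\newcommand{\ConRMC}{\textnormal{\textsc{ConRMC}}}
\newcommand{\MaxRMC}{\textnormal{\textsc{MaxRMC}}}
\newcommand{\dprob}[3]{\begin{center}\begin{minipage}{0.95\textwidth}
\textsc{#1}\smallskip\\
\begin{tabularx}{\textwidth}{@{}l@{\hspace{4pt}}X}
\textbf{Input:} & #2\\ \textbf{Question:} & #3
\end{tabularx}\end{minipage}\end{center}}

\title{SETH-Tight Exponents for Matrix Completion\\ With Large Radius Over Fixed Alphabets}
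\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Minimum Radius Matrix Completion}, also called \textsc{Closest String with Wildcards}, one has to fill the gaps of an $n\times\ell$ matrix so that all rows lie within Hamming distance~$d$ of a common center. Koana, Froese, and Niedermeier [CPM~2020] showed that the case $d\ge\ell-1$ takes linear time over two symbols, although it is NP-hard over an unbounded alphabet. Assuming the Strong Exponential Time Hypothesis (SETH), we determine how far their result extends.

Fix an alphabet size $q\ge2$ and a rational $\rho\in(1-1/q,1]$. A counting argument solves all instances with $d\ge\rho\ell-1$ in $O(n^{1/(1-H_q(\rho))}\ell)$ time, where $H_q$ is the $q$-ary entropy function. Our main result is that this exponent is optimal under SETH, even if no entry is missing. For $d=\ell-1$ the exponent is $1$ over two symbols, $2.709\ldots$ over three, and $4.818\ldots$ over four. For $\rho<1-1/q$, the same formula gives the SETH-optimal exponent for testing whether an explicitly listed code has covering radius at most~$\rho\ell$. Finally, for $d=\ell-1$ and $q\ge3$, requiring the center to be a completed row raises the SETH-optimal exponent by exactly one.
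\end{abstract}

\section{Introduction}

A basic way to summarize a table of categorical records is to name one record that is close to all of them. When some entries are unknown, choosing this center and filling in the table become a single task. Hermelin and Rozenberg~\cite{HR15} and Koana, Froese, and Niedermeier~\cite{KFN20} studied this task mainly for small radius. In this work we consider large radius. In the extreme case, the center only has to share one entry with each complete record.

We use the problems of Koana et al.~\cite{KFN20}. The symbol~$*$ marks an unknown entry, a \emph{completion} replaces each~$*$ by a symbol of the alphabet~$\Sigma$, and $\delta$ is the Hamming distance.

\dprob{Minimum Radius Matrix Completion (MinRMC)}
{A matrix $\bS\in(\Sigma\cup\{*\})^{n\times\ell}$ and $d\in\NN$.}
{Do some completion $\bT$ of $\bS$ and some $v\in\Sigma^\ell$ satisfy $\delta(v,\bT[i])\le d$ for every row~$\bT[i]$?}

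\dprob{Minimum Local Radius Matrix Completion (MinLRMC)}
{A matrix $\bS\in(\Sigma\cup\{*\})^{n\times\ell}$ and $d\in\NN$.}
{Do some completion $\bT$ of $\bS$ and some row $v$ of $\bT$ satisfy $\delta(v,\bT[i])\le d$ for every row~$\bT[i]$?}

The generalization of \MinRMC{} in which row~$i$ has its own bound~$d_i$ is called \ConRMC. Koana et al.\ also propose a maximization variant, which we formalize as follows.

\dprob{Maximum Radius Matrix Completion (MaxRMC)}
{A matrix $\bS\in(\Sigma\cup\{*\})^{n\times\ell}$ and $d\in\NN$.}
{Do some completion $\bT$ of $\bS$ and some $v\in\Sigma^\ell$ satisfy $\delta(v,\bT[i])\ge d$ for every row~$\bT[i]$?}

On complete matrices, \MinRMC{} is \textsc{Closest String} and \MaxRMC{} is \textsc{Farthest String}. Throughout, $q:=|\Sigma|\ge2$.

Our starting point is a proposition of Koana et al.~\cite[Section~3]{KFN20}: if $q=2$ and all $d_i\ge\ell-1$, then \ConRMC{} takes linear time. Each row rules out at most one center, so it suffices to list and count the centers that are ruled out. They contrast this with NP-hardness for unbounded alphabets~\cite{LMS18}. This leaves open what happens for three symbols, or for radius~$0.9\,\ell$. Listing still takes polynomial time in these cases, but with an unusual exponent. We prove that, under SETH, no algorithm achieves a smaller one.

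\paragraph*{Related work.}
Binary \textsc{Closest String} is NP-hard~\cite{FL97}. For unbounded alphabets, Lokshtanov et al.~\cite{LMS18} excluded running time $\ell^{o(\ell)}n^{O(1)}$ under the Exponential Time Hypothesis (ETH). Fischer and Habib~\cite{FH26} recently solved the binary case in randomized time $4^d(n\ell)^{O(1)}$, which is conditionally optimal. Goswami et al.~\cite{GLMMPS26} showed that \textsc{Farthest String} over unbounded alphabets is W[1]-hard with respect to $d+\ell$.

The work closest to ours is by Abboud et al.~\cite{AFGKS23}. Under SETH, they excluded running time $q^{(1-\varepsilon)\ell}n^{O(1)}$ for \textsc{Farthest String} and, when $q=2$, for \textsc{Closest String}. Their instances have $d=(1-1/q\pm o(1))\ell$ and $2^{o(\ell)}$ rows, so they lie outside the polynomial-time range studied here. One can pad their binary instances to relative radius $\rho>1/2$ by appending every possible suffix to every row. This only yields the exponent $2(1-\rho)/(2\rho-1)$, which is at most~$1$ for $\rho\ge3/4$. Our bound at $\rho=3/4$ is $5.298\ldots$.

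For $d=\ell-1$, the complete \textbf{No}-instances of \MinRMC{} are the \emph{skirting sets} of Adriaensen et al.~\cite{AIMV26}. The fact that they need exponentially many rows appears there and in work of Alon et al.~\cite{ABST20}. We are not aware of earlier superlinear lower bounds for recognizing them over a fixed alphabet.

\paragraph*{Our contributions.}
Table~\ref{tab:results} lists the results. For $\rho\in[0,1]\setminus\{1-1/q\}$, let
\[
\alpha_q(\rho):=\frac1{1-H_q(\rho)},\qquad
H_q(\rho):=\rho\log_q(q-1)-\rho\log_q\rho-(1-\rho)\log_q(1-\rho),
\]
where $0\log0:=0$. In particular, $\alpha_q(1)=\ln q/\ln\frac q{q-1}$ lies between $(q-1)\ln q$ and $q\ln q$.

\begin{table}[t]
\caption{Complexity for large radius. Unless stated otherwise, $q$ and the rational $\rho$ are fixed. ``Exponent~$\alpha$'' means that $O(n^\alpha\ell)$ time suffices and that SETH excludes $n^a\ell^{O(1)}$ time for all $1\le a<\alpha$.}
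\label{tab:results}
\centering\small\medskip
\begin{tabular}{llll}
\toprule
Problem & Restriction & Result & Reference\\
\midrule
\MinRMC & $d=\ell-1$, $q=2$ & linear time & \cite{KFN20}\\
 & $d=\ell-1$, $q$ unbounded & NP-hard & \cite{LMS18}\\
 & $d\ge\rho\ell-1$, $1-1/q<\rho\le1$ & exponent $\alpha_q(\rho)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
 & $d=\ell-1$, parameter $q$ & no $f(q)(n\ell)^{o(q\log q)}$ (ETH) & Corollary~\ref{cor:eth}\\[0.7ex]
\MinLRMC & $d=\ell-1$, $q\ge3$ & exponent $1+\alpha_q(1)$ & Theorem~\ref{thm:local}\\
 & $d\ge\rho\ell$, $0<\rho<1$ & NP-hard & Proposition~\ref{prop:localnp}\\[0.7ex]
\MaxRMC & $d\le\rho\ell+1$, $0\le\rho<1-1/q$ & exponent $\alpha_q(\rho)$ & Theorem~\ref{thm:max}\\
 & parameter $d+q$ & fixed-parameter tractable & Corollary~\ref{cor:fpt}\\
\bottomrule
\end{tabular}
\end{table}

Our main result is that, for fixed $q$ and rational $\rho\in(1-1/q,1]$, the exponent $\alpha_q(\rho)$ is optimal for \MinRMC{} under SETH. This holds already for \textsc{Closest String}. The transition to hardness is abrupt. With fewer than $q^{(1-H_q(\rho))\ell}$ rows, the answer is always \textbf{Yes}. With a slightly larger exponent in the number of rows, SETH rules out any exponential saving over $q^\ell$ time (Corollary~\ref{cor:threshold}). We also quantify the effect of missing entries. If a fixed fraction~$\lambda$ of each row is known and the radius is measured relative to the known part, then the SETH-optimal exponent is $\alpha_q(\rho)/\lambda$.

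Koana et al.\ solve \MinLRMC{} by trying each of the $n$ rows as the center. For $d=\ell-1$ and $q\ge3$, we show that this factor~$n$ is necessary under SETH. The local problem is the easier one when parameterized by the number of missing entries per row~\cite{KFN20}, but here it is the harder one. For \MaxRMC, we obtain the other branch of the curve~$\alpha_q$. With the definition above, this also answers their question about fixed-parameter tractability for $(d,|\Sigma|)$.

Our algorithms are simple extensions of the counting argument of Koana et al., and the main work lies in the lower bound. From Abboud et al.~\cite{AFGKS23} we take its outer structure: cut the columns into blocks, let each constraint inspect a few blocks, and neutralize the others. They neutralize a block by constant words, which forces relative distance $1-1/q$. We use near-optimal covering codes instead. These neutralize a block only up to a logarithmic error, whereas changing one variable changes a distance by at most one. The key step (Lemma~\ref{lem:test}) is a test for a single variable whose margin exceeds this error. It needs no additional columns and works over every alphabet.

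\section{Preliminaries}

We write $[n]:=\{1,\dots,n\}$ and identify $\Sigma$ with $\mathbb Z_q$. For a vector $u$ and $\sigma\in\Sigma\cup\{*\}$, let $P_\sigma(u):=\{j\mid u[j]=\sigma\}$. Row~$i$ of $\bS$ is $\bS[i]$, and $\ell_i:=\ell-|P_*(\bS[i])|$ is its number of known entries. The \emph{density} of $A\subseteq\Sigma^b$ is $|A|/q^b$. A matrix without rows counts as a \textbf{Yes}-instance of \MinRMC{} and \MaxRMC.

For $v\in\Sigma^\ell$ and $u\in(\Sigma\cup\{*\})^\ell$, let $\delta(v,u)$ count the known entries of~$u$ that differ from~$v$, and let $\mu(v,u)$ count those that agree with~$v$. Once $v$ is chosen, each missing entry can be made to agree or to disagree with it. Hence \ConRMC{} asks for a vector~$v$ with $\delta(v,\bS[i])<d_i+1$ for all~$i$, and \MaxRMC{} asks for one with $\mu(v,\bS[i])<\ell-d+1$ for all~$i$. Likewise, \MinLRMC{} is \MinRMC{} with $v$ restricted to completions of rows of~$\bS$.

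\paragraph*{Costs and thresholds.}
We treat minimization and maximization together. A \emph{setting} consists of~$q$, a cost function $c\in\{\delta,\mu\}$, and a rational $\tau\in(\beta,1]$. Here $\beta:=1-1/q$ if $c=\delta$, and $\beta:=1/q$ if $c=\mu$. For uniformly random~$v$, the cost $c(v,\bS[i])$ is binomially distributed with parameters $\ell_i$ and~$\beta$. The \emph{rate} of the setting is
\[
R:=\tau\log_q\frac\tau\beta+(1-\tau)\log_q\frac{1-\tau}{1-\beta}\in(0,1].
\]
Substituting shows that
\begin{equation}\label{eq:rate}
R=1-H_q(\rho)\qquad\text{if }(c,\tau)=(\delta,\rho)\text{ or }(c,\tau)=(\mu,1-\rho).
\end{equation}
Given integer \emph{thresholds} $t_1,\dots,t_n$, row~$i$ \emph{excludes} $v$ if $c(v,\bS[i])\ge t_i$. The instance is \emph{feasible} if some $v\in\Sigma^\ell$ is excluded by no row. Hidden constants may depend on all quantities that are declared fixed.

\paragraph*{Fine-grained complexity.}
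Let $M$ denote the number of variables of a formula. ETH states that, for some $\zeta>0$, $3$-SAT has no $O(2^{\zeta M})$-time algorithm. SETH states that for every $\zeta<1$ there is an~$r$ such that $r$-SAT has no $O(2^{\zeta M})$-time algorithm~\cite{IP01}. All our reductions are deterministic.

We use the Sparsification Lemma~\cite{IPZ01} in the following form (see also~\cite{IP01}). For fixed $r$ and $\varepsilon>0$, an $r$-CNF formula can be rewritten in $2^{\varepsilon M}M^{O(1)}$ time as a disjunction of at most $2^{\varepsilon M}$ $r$-CNF formulas on the same variables, in each of which every variable occurs $O(1)$ times.

A \emph{pattern} is a partial assignment~$\pi$ of symbols from~$\Sigma$ to the variables~$[N]$. An assignment $x\in\Sigma^N$ \emph{avoids}~$\pi$ if $x[j]\ne\pi(j)$ for some variable~$j$ of~$\pi$. In particular, no assignment avoids the empty pattern. A list~$\Pi$ of patterns is \emph{satisfiable} if some assignment avoids all of them. It is \emph{$w$-sparse} if $|\Pi|\le wN$, every pattern has at most $w$ variables, and every variable occurs in at most $w$ patterns. The next lemma is the standard grouping of Boolean variables (compare~\cite{Tra08}).

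\begin{lemma}\label{lem:sat}
Fix $q\ge2$ and $\zeta>0$. Suppose that, for every fixed~$w$, satisfiability of $w$-sparse lists can be decided in $q^{(\zeta+o(1))N}$ time. Then $r$-SAT can be solved in $O(2^{(\zeta+\eta)M})$ time for all fixed $r$ and $\eta>0$.
\end{lemma}
\begin{proof}
Sparsify with a small $\varepsilon>0$, and choose positive integers $s,s'$ with $2^s\le q^{s'}\le2^{(1+\varepsilon)s}$. Split the Boolean variables into $\lceil M/s\rceil$ groups of size at most~$s$. Represent each group by $s'$ variables over~$\Sigma$, using a surjection from $\Sigma^{s'}$ onto the truth assignments of the group. A clause now depends on at most $rs'$ variables. Replace it by all assignments to these variables that falsify it. Each sparse formula thus becomes an equisatisfiable $O(1)$-sparse list with $q^N=O(2^{(1+\varepsilon)M})$. The total time is $2^{(\varepsilon+(1+\varepsilon)\zeta+o(1))M}$, which is within the claimed bound for small~$\varepsilon$.
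\end{proof}

\section{Polynomial-time algorithm for large radius}

When the thresholds are high, a row excludes only an exponentially small fraction of all vectors. So either the rows are too few to exclude everything, or they are so numerous that we can afford to list what they exclude.

\begin{lemma}\label{lem:list}
Fix a setting and a rational $\lambda\in(0,1]$. Suppose that $t_i\ge\tau\max\{\ell_i,\lambda\ell\}$ for all $i\in[n]$. If $n<q^{\lambda R\ell}$, then the instance is feasible. In any case, feasibility can be decided in $O(n^{1/(\lambda R)}\ell)$ time.
\end{lemma}
\begin{proof}
Consider row~$i$ and let $L:=\max\{\ell_i,\lambda\ell\}$. For uniformly random~$v$ and every $z\ge1$, Markov's inequality gives
\[
\Pr[c(v,\bS[i])\ge t_i]\le z^{-t_i}(1-\beta+\beta z)^{\ell_i}\le\bigl(z^{-\tau}(1-\beta+\beta z)\bigr)^L.
\]
Take $z=\frac{\tau(1-\beta)}{\beta(1-\tau)}$, or let $z\to\infty$ if $\tau=1$. The right-hand side becomes $q^{-RL}\le q^{-\lambda R\ell}$. Thus each row excludes at most $q^{(1-\lambda R)\ell}$ vectors, which proves the first claim.

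If $n<q^{\lambda R\ell}$, the algorithm answers \textbf{Yes}. Otherwise, the number of excluded vectors, counted with multiplicity, is at most
\[
n\cdot q^{(1-\lambda R)\ell}\le n\cdot n^{(1-\lambda R)/(\lambda R)}=n^{1/(\lambda R)}.
\]
(It suffices to compare $n$ and $q^{\lambda R\ell}$ up to a factor of two, taking the second branch when in doubt.) For each row, list its excluded vectors by a depth-first search over those prefixes that can still reach cost~$t_i$. This takes $O(q\ell)$ time per vector. Remove duplicates by radix sort, and answer \textbf{Yes} exactly if fewer than $q^\ell$ vectors remain.
\end{proof}

Taking $c=\delta$, $\tau=\rho$, and $t_i=d_i+1$, and using~\eqref{eq:rate}, we obtain the following.

\begin{theorem}\label{thm:upper}
Fix $q\ge2$ and rationals $\rho\in(1-1/q,1]$ and $\lambda\in(0,1]$. On instances with
\begin{equation}\label{eq:large}
d_i+1\ge\rho\cdot\max\{\ell_i,\lambda\ell\}\qquad\text{for all }i\in[n],
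\end{equation}
\ConRMC{} can be solved in $O(n^{\alpha_q(\rho)/\lambda}\ell)$ time.
\end{theorem}

For $\lambda=1$, condition~\eqref{eq:large} reads $d_i\ge\rho\ell-1$ and places no restriction on the missing entries. The case $q=2$, $\rho=\lambda=1$ is the linear-time result of Koana et al.~\cite{KFN20}.

\section{Matching lower bound for large radius}

We encode a sparse list over $N$ variables by matrices with $N+o(N)$ columns and $q^{(\lambda R+o(1))N}$ rows. By Lemma~\ref{lem:list}, this is essentially the smallest number of rows that an infeasible instance can have. Fix a setting. We first build two gadgets on a block of $b$ columns and then combine them.

The first gadget rests on the classical greedy covering bound~\cite{Ste74,Lov75}.

\begin{lemma}\label{lem:greedy}
Given $A\subseteq\Sigma^b$ of density $p>0$, one can compute in $q^{O(b)}$ time a set $Z\subseteq\Sigma^b$ with $A+Z=\Sigma^b$ and $|Z|\le(1+b\ln q)/p$.
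\end{lemma}
\begin{proof}
A random translate of $A$ contains any given word with probability~$p$. Hence some translate covers at least a $p$-fraction of the words not yet covered. After $\lfloor(b\ln q)/p\rfloor+1$ greedy steps, fewer than $q^be^{-b\ln q}=1$ words remain.
\end{proof}

We apply this bound twice. The first application gives a set of words that imposes a high cost on every block. The second gives a few translates of that set, one of which imposes hardly more than this cost on any prescribed block. We call these translates \emph{fillers}.

\begin{lemma}\label{lem:filler}
Let $\theta:=\lceil\tau b\rceil$. In $q^{O(b)}$ time one can compute a positive integer $h=O(\log b)$ and a family $\mathcal G$ of $O(b)$ subsets of $\Sigma^b$, each of size at most $q^{(R+o(1))b}$, with the following properties.
\begin{itemize}
\item[\textup{(F1)}] For all $G\in\mathcal G$ and $y\in\Sigma^b$, some $s\in G$ has $c(y,s)\ge\theta$.
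\item[\textup{(F2)}] For every $x\in\Sigma^b$, there is a $G\in\mathcal G$ such that $c(x,s)<\theta+h$ for all $s\in G$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $c(y,s)=c(y-s,0^b)$. Let $X$ be binomially distributed with parameters $b$ and~$\beta$. The set $\{y\mid c(y,0^b)\ge\theta\}$ has density $p:=\Pr[X\ge\theta]$, and Stirling's formula gives
\[
p\ge\binom b\theta\beta^\theta(1-\beta)^{b-\theta}=q^{-(R+o(1))b}.
\]
Applying Lemma~\ref{lem:greedy} to this set yields a set $G_0$ that satisfies (F1) and has size at most $(1+b\ln q)/p\le q^{(R+o(1))b}$.

For $\theta\le i<b$ we have
\[
\frac{\Pr[X=i+1]}{\Pr[X=i]}=\frac{(b-i)\beta}{(i+1)(1-\beta)}\le\xi:=\frac{(1-\tau)\beta}{\tau(1-\beta)}<1.
\]
Consequently, $\Pr[X\ge\theta+h]\le\xi^hp$ for every $h\ge1$. Let $h$ be the least positive integer with $\xi^h(1+b\ln q)\le1/2$. Then $h=O(\log b)$. By a union bound, the set
\[
A:=\{x\in\Sigma^b\mid c(x,s)<\theta+h\text{ for all }s\in G_0\}
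\]
has density at least $1-|G_0|\xi^hp\ge1/2$. Lemma~\ref{lem:greedy} gives a set $Z$ of size $O(b)$ with $A+Z=\Sigma^b$. Put $\mathcal G:=\{G_0+z\mid z\in Z\}$. Translation preserves (F1), and $G_0+z$ satisfies (F2) for every $x\in A+z$.
\end{proof}

The second gadget tests the condition $x[j]\ne\sigma$. There are two difficulties. First, the test needs a margin~$g$ that exceeds the combined error of all fillers. Second, for $c=\delta$ and $q\ge3$, column~$j$ of a row can reward only one of the $q-1$ acceptable symbols. We handle the latter by looking for $\sigma$ at other positions, as in the permutation-based reductions of Lokshtanov et al.~\cite{LMS18}. To obtain the margin, we prescribe power sums of the positions of each symbol. This is a classical way to construct constant-weight codes (see, for example,~\cite{GS80}).

Let $g\ge1$ be an integer. The \emph{type} of $x\in\Sigma^b$ is the tuple of the integers
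\[
\sum_{i\in P_\sigma(x)}i^{\,e}\qquad(\sigma\in\Sigma,\ 0\le e<2qg).
\]
A \emph{class} is a nonempty set consisting of all words of one type. Each of the $2q^2g$ sums lies between $0$ and $b^{2qg}$, so there are $2^{O(g^2\log b)}$ classes. For a class~$C$, a position $j\in[b]$, and $\sigma\in\Sigma$, define
\[
K_C(j,\sigma):=\{s\in\Sigma^b\mid c(x,s)\le b-g\text{ for all }x\in C\text{ with }x[j]\ne\sigma\}.
\]
By definition, members of $C$ with $x[j]\ne\sigma$ have margin~$g$ against all words of $K_C(j,\sigma)$. Our matrices will not force a block of the center to lie in~$C$, however. The next lemma shows that this is unnecessary: an arbitrary word fails the test for at least one~$\sigma$, with no margin at all.

\begin{lemma}\label{lem:test}
For every class $C$, every $y\in\Sigma^b$, and every $j\in[b]$, there are $\sigma\in\Sigma$ and $s\in K_C(j,\sigma)$ with $c(y,s)=b$.
\end{lemma}
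\begin{proof}
We claim that some $\sigma\in\Sigma$ satisfies
\begin{equation}\label{eq:margin}
|P_\sigma(x)\setminus P_\sigma(y)|\ge g\qquad\text{for all }x\in C\text{ with }x[j]\ne\sigma.
\end{equation}
Suppose not. Then for each $\sigma\in\Sigma$ there is a word $x_\sigma\in C$ such that $j\notin P_\sigma(x_\sigma)$ and $|P_\sigma(x_\sigma)\setminus P_\sigma(y)|<g$. Define $z\in\mathbb Z^b$ by
\[
z[i]:=|\{\sigma\in\Sigma\mid i\in P_\sigma(x_\sigma)\}|-1.
\]
Then $z[j]=-1$. All words $x_\sigma$ have the same type as~$x_0$, and the sets $P_\sigma(x_0)$ partition~$[b]$. Hence, for $0\le e<2qg$,
\begin{equation}\label{eq:moments}
\sum_{i\in[b]}z[i]\,i^{\,e}=\sum_{\sigma\in\Sigma}\ \sum_{i\in P_\sigma(x_0)}i^{\,e}-\sum_{i\in[b]}i^{\,e}=0.
\end{equation}
Each position~$i$ lies in exactly one set $P_\sigma(y)$. Therefore $z[i]$ is at most the number of symbols~$\sigma$ with $i\in P_\sigma(x_\sigma)\setminus P_\sigma(y)$, and the positive entries of $z$ sum to less than~$qg$. By~\eqref{eq:moments} with $e=0$, so do the absolute values of the negative entries. Thus $z$ has $r<2qg$ nonzero entries. The equations~\eqref{eq:moments} for $e=0,\dots,r-1$ form a nonsingular Vandermonde system in these entries. This forces $z=0$, contradicting $z[j]=-1$.

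Now take $\sigma$ as in~\eqref{eq:margin}, and consider any $x\in C$ with $x[j]\ne\sigma$. If $c=\mu$, let $s:=y$. Then $\mu(y,s)=b$, and $x$ differs from $s$ on all of $P_\sigma(x)\setminus P_\sigma(y)$. If $c=\delta$, let $s[i]:=\sigma+1$ for $i\in P_\sigma(y)$, and let $s[i]:=\sigma$ otherwise. Then $\delta(y,s)=b$, and $x$ agrees with $s$ on all of $P_\sigma(x)\setminus P_\sigma(y)$. In both cases $s$ does not depend on~$x$, and $c(x,s)\le b-g$. Hence $s\in K_C(j,\sigma)$.
\end{proof}

We can now give the reduction. Its statement covers all sublists, which we will need in Section~\ref{sec:local}.

\begin{lemma}\label{lem:reduction}
Fix a setting, a rational $\lambda\in(0,1]$, and an integer $w\ge1$. Let $\Pi$ be a $w$-sparse list over $N$ variables, with $N$ sufficiently large. In $q^{(\lambda R+o(1))N}$ time one can compute
\begin{itemize}
\item integers $\ell=N+o(N)$, $\ell'\in[\lambda\ell,\ell]$, and $t\in[\tau\ell',\ell']$ with $t=\tau\ell'+o(N)$,
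\item a set $\Gamma$ of size $2^{o(N)}$, and
\item for all $\gamma\in\Gamma$ and $\pi\in\Pi$, a set $U_\gamma(\pi)\subseteq(\Sigma\cup\{*\})^\ell$ of at most $q^{(\lambda R+o(1))N}$ rows, each with exactly $\ell'$ known entries,
\end{itemize}
such that the following holds. A sublist $\Pi'$ of $\Pi$ is satisfiable if and only if there are $\gamma\in\Gamma$ and $v\in\Sigma^\ell$ with $c(v,u)<t$ for all $\pi\in\Pi'$ and all $u\in U_\gamma(\pi)$.
\end{lemma}
\begin{proof}
Each variable shares a pattern with at most $w(w-1)$ others. So we can greedily color the variables with $w^2$ colors such that the variables of each pattern have distinct colors. Let $b:=\lceil N/\log_2N\rceil$. Cut the variables of each color into \emph{blocks} of size~$b$, completing the last block with fresh variables. If $m$ is the number of blocks and $\ell:=mb$, then $N\le\ell\le N+w^2b$ and $m=\Theta(\log N)$. Every pattern has at most one variable in each block. We identify variables with columns, and write $v_i\in\Sigma^b$ for the $i$-th block of $v\in\Sigma^\ell$.

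Take $\theta$, $h$, and $\mathcal G$ from Lemma~\ref{lem:filler}, and form the classes for $g:=mh=O(\log^2N)$. An element $\gamma\in\Gamma$ is a choice of a class $C_i$ and a filler $G_i\in\mathcal G$ for every block $i\in[m]$. Thus
\[
|\Gamma|\le\bigl(2^{O(g^2\log b)}\cdot O(b)\bigr)^m=2^{O(\log^6N)}.
\]
Let $m':=\lceil\lambda m\rceil$, which is at least $w$ for large~$N$. Put
\[
\ell':=m'b\qquad\text{and}\qquad t:=wb+(m'-w)\theta.
\]
Since $\theta=\lceil\tau b\rceil\le b$, these numbers satisfy the stated bounds.

For each $\pi\in\Pi$, select $w$ \emph{test blocks} that together contain all variables of~$\pi$, and select $m'-w$ further \emph{filler blocks}. Let $U_\gamma(\pi):=W_1\times\dots\times W_m$, where
\[
W_i:=\begin{cases}
K_{C_i}(j,\sigma)&\text{if $\pi$ assigns $\sigma$ to the $j$-th variable of block $i$},\\
\Sigma^b&\text{if $i$ is a test block containing no variable of $\pi$},\\
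G_i&\text{if $i$ is a filler block},\\
\{*^b\}&\text{otherwise}.
\end{cases}
\]
Every row has exactly $\ell'$ known entries. As $\ell'\le\lambda\ell+b$, we get
\[
|U_\gamma(\pi)|\le q^{wb}\cdot q^{(R+o(1))\ell'}\le q^{(\lambda R+o(1))N}.
\]
All classes and all sets $K_C(j,\sigma)$ can be found by exhaustive search in $q^{O(b)}=2^{o(N)}$ time. The running time bound follows. It remains to prove the equivalence.

$(\Rightarrow)$ Take an assignment that avoids all patterns of~$\Pi'$, and extend it arbitrarily to the fresh variables to obtain $v\in\Sigma^\ell$. Define $\gamma$ by letting $C_i$ be the class of~$v_i$ and letting $G_i$ be a filler given by (F2) for~$v_i$. Let $\pi\in\Pi'$ and $u\in U_\gamma(\pi)$. Since $v$ avoids~$\pi$, there is a test block~$i$ with $W_i=K_{C_i}(j,\sigma)$ and $v_i[j]\ne\sigma$. This block costs at most $b-g$. Every other test block costs at most~$b$, every filler block costs at most $\theta+h-1$, and the remaining blocks cost nothing. Hence
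\[
c(v,u)\le t-g+m(h-1)<t.
\]

$(\Leftarrow)$ Let $\gamma$ and $v$ be as in the statement. Define an assignment~$x$ by giving the $j$-th variable of block~$i$ a symbol~$\sigma$ that Lemma~\ref{lem:test} provides for $C_i$, $v_i$, and~$j$. Suppose that $x$ does not avoid some $\pi\in\Pi'$, that is, $x$ agrees with $\pi$ on all variables of~$\pi$. Then every test block~$i$ has a word $s\in W_i$ with $c(v_i,s)=b$. Indeed, this follows from the choice of~$x$ if the block contains a variable of~$\pi$, and from $W_i=\Sigma^b$ otherwise. By (F1), every filler block~$i$ has a word $s\in W_i$ with $c(v_i,s)\ge\theta$. Together with $*^b$ in the remaining blocks, these words form a row $u\in U_\gamma(\pi)$ with $c(v,u)\ge t$, a contradiction. So $x$ avoids all patterns of~$\Pi'$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix a setting, a rational $\lambda\in(0,1]$, and $a\ge1$. Suppose that feasibility can be decided in $n^a\ell^{O(1)}$ time whenever all rows have the same number $\ell'\ge\lambda\ell$ of known entries and the same threshold $t\ge\tau\ell'$. Then $r$-SAT can be solved in $O(2^{(a\lambda R+\eta)M})$ time for all fixed $r$ and $\eta>0$. For $\lambda=1$, it suffices that the algorithm handles complete matrices with $t=\lceil\tau\ell\rceil$.
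\end{lemma}
\begin{proof}
Given a $w$-sparse list~$\Pi$, apply Lemma~\ref{lem:reduction}. For each $\gamma\in\Gamma$, run the algorithm on the rows $\bigcup_{\pi\in\Pi}U_\gamma(\pi)$ with threshold~$t$. This decides whether $\Pi$ is satisfiable in $q^{(a\lambda R+o(1))N}$ total time, and Lemma~\ref{lem:sat} applies.

For $\lambda=1$ the matrices are complete. Append all-zero columns until there are $\tilde\ell:=\lfloor t/\tau\rfloor\ge\ell$ columns. The center can have cost zero on the new columns, so feasibility is unchanged. Now $t-\tau<\tau\tilde\ell\le t$, and thus $t=\lceil\tau\tilde\ell\rceil$. We still have $\tilde\ell=N+o(N)$.
\end{proof}

Our main result shows that Theorem~\ref{thm:upper} is optimal for every choice of its parameters.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix $q\ge2$, rationals $\rho\in(1-1/q,1]$ and $\lambda\in(0,1]$, and a number~$a$ with $1\le a<\alpha_q(\rho)/\lambda$. Then \MinRMC{} cannot be solved in $n^a\ell^{O(1)}$ time on instances in which all rows have the same number $\ell'\ge\lambda\ell$ of known entries and $d+1\ge\rho\ell'$. For $\lambda=1$, this holds even for complete matrices with $d=\lceil\rho\ell\rceil-1$.
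\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:transfer} with $c=\delta$, $\tau=\rho$, and $d=t-1$. By~\eqref{eq:rate}, we have $a\lambda R<1$. Since this number does not depend on~$r$, such an algorithm would contradict SETH.
\end{proof}

The hard instances appear almost as soon as \textbf{No}-instances exist.

\begin{corollary}\label{cor:threshold}
Fix $\varepsilon>0$, $q\ge2$, and a rational $\rho\in(1-1/q,1]$ with $(q,\rho)\ne(2,1)$. Let $R:=1-H_q(\rho)$, and consider \MinRMC{} on complete matrices with $d=\lceil\rho\ell\rceil-1$. Every instance with $n<q^{R\ell}$ is a \textbf{Yes}-instance. Under SETH, the instances with $n\le q^{(R+\varepsilon)\ell}$ cannot be solved in $O(q^{(1-\varepsilon)\ell})$ time.
\end{corollary}
\begin{proof}
The first claim is part of Lemma~\ref{lem:list}. For $\lambda=1$, the proof of Lemma~\ref{lem:transfer} produces $2^{o(N)}$ matrices with $N+o(N)$ columns and at most $q^{(R+o(1))N}$ rows. An algorithm as in the second claim would therefore decide sparse lists in $q^{(\max\{R,1-\varepsilon\}+o(1))N}$ time. As $(q,\rho)\ne(2,1)$, we have $R<1$, so Lemma~\ref{lem:sat} would contradict SETH.
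\end{proof}

The weaker ETH already shows that the exponent must grow with the alphabet, and that the condition $\rho>1-1/q$ is needed.

\begin{corollary}\label{cor:eth}
Assume ETH, and consider \MinRMC{} on complete matrices.
\begin{itemize}
\item[\textup{(i)}] The case $d=\ell-1$ has no $f(q)\cdot(n\ell)^{o(q\log q)}$-time algorithm, for any function~$f$.
\item[\textup{(ii)}] For every fixed $q\ge2$, the case $d\ge(1-1/q)\ell-1$ has no polynomial-time algorithm.
\end{itemize}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:transfer}, an algorithm with exponent $a\ge1$ for $d=\lceil\rho\ell\rceil-1$ solves $3$-SAT in $O(2^{(a/\alpha_q(\rho)+\eta)M})$ time. In both cases the ratio $a/\alpha_q(\rho)$ could be made arbitrarily small. For~(i), take $\rho=1$ and a large constant~$q$, and use $\alpha_q(1)\ge(q-1)\ln q$. For~(ii), use that $\alpha_q(\rho)\to\infty$ as $\rho$ decreases to $1-1/q$.
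\end{proof}

\section{Large local radius}\label{sec:local}

In \MinLRMC{} one chooses both a row and a completion of it. We show that, for $d=\ell-1$ and $q\ge3$, the costs of these two choices multiply. The choice of the row will fix some of the variables, and all choices will share the same constraint rows.

\begin{theorem}\label{thm:local}
Fix $q\ge2$ and let $\alpha:=\alpha_q(1)$. Then \MinLRMC{} with $d=\ell-1$ can be solved in $O(n^{1+\alpha}\ell)$ time. If $q\ge3$ and SETH holds, then it cannot be solved in $n^a\ell^{O(1)}$ time for any $a<1+\alpha$.
\end{theorem}
\begin{proof}
Following Koana et al.~\cite{KFN20}, we try each row~$i$ as the center. Let $J:=P_*(\bS[i])$. A completion of $\bS[i]$ can be at distance~$\ell$ only from complete rows that differ from $\bS[i]$ in every column outside~$J$. If $J=\emptyset$, then row~$i$ is a valid center exactly if there is no such row. Otherwise, restrict these rows to~$J$ and solve \MinRMC{} with radius $|J|-1$ by Theorem~\ref{thm:upper}. Each choice of~$i$ takes $O(n^\alpha\ell)$ time.

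For the lower bound, we may assume $a\ge1$. We use $c=\delta$ and $\tau=\lambda=1$, so $R=1/\alpha<1$. Let $\Pi$ be a $w$-sparse list over $N$ variables, with $N$ large. Split the variables into $N_2=N/(1+R)+O(1)$ \emph{inner} variables and $N_1=RN/(1+R)+O(1)$ \emph{outer} variables. Let $\pi^{\mathrm{in}}$ be the restriction of $\pi$ to the inner variables. Since $N_2\ge N/2$, the list $(\pi^{\mathrm{in}})_{\pi\in\Pi}$ is $2w$-sparse. Apply Lemma~\ref{lem:reduction} to it. The resulting rows are complete, and $t=\ell$.

For each $\gamma\in\Gamma$, we build a matrix with one \emph{flag column}, one \emph{outer column} $(j,\sigma)$ for each outer variable~$j$ and each $\sigma\in\Sigma$, and $\ell$ \emph{inner columns}. It has $L:=1+qN_1+\ell$ columns, and the radius is $L-1$. There are three kinds of rows.
\begin{itemize}
\item Each assignment $x$ to the outer variables has a \emph{candidate row}. Its flag is~$0$. Its entry in column $(j,\sigma)$ is $1$ if $x[j]=\sigma$, and $0$ otherwise. Its inner entries are missing.
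\item Each pair of $\pi\in\Pi$ and $u\in U_\gamma(\pi^{\mathrm{in}})$ has a \emph{pattern row}. Its flag is~$1$. Its entry in column $(j,\sigma)$ is $0$ if $\pi$ assigns $\sigma$ to~$j$, and $2$ otherwise. Its inner part is~$u$.
\item Each pattern row has a \emph{guard row}, obtained by subtracting $1$ modulo~$q$ from every entry. In particular, its flag is~$0$.
\end{itemize}

A pattern row and its guard row are complete and at distance~$L$, so neither can be the center. Consider the candidate row of~$x$, completed by $v\in\Sigma^\ell$. It agrees with all candidate rows and guard rows in the flag column. It agrees with a pattern row of~$\pi$ in an outer column if and only if $x[j]\ne\pi(j)$ for some outer variable~$j$ of~$\pi$. Let $\Pi_x$ consist of the patterns that have no such variable. Then the completed row is a valid center if and only if
\[
\delta(v,u)<\ell\qquad\text{for all }\pi\in\Pi_x\text{ and }u\in U_\gamma(\pi^{\mathrm{in}}).
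\]
By Lemma~\ref{lem:reduction}, this holds for some $\gamma$ and $v$ exactly if $(\pi^{\mathrm{in}})_{\pi\in\Pi_x}$ is satisfiable. That is the case exactly if $x$ extends to an assignment avoiding all of~$\Pi$. Hence $\Pi$ is satisfiable if and only if one of the $2^{o(N)}$ matrices is a \textbf{Yes}-instance.

Each matrix has $O(N)$ columns and at most
\[
q^{N_1}+2wN\cdot q^{(R+o(1))N_2}=q^{(1/(1+\alpha)+o(1))N}
\]
rows, and it can be built within the same time bound. An algorithm with exponent~$a$ would thus decide $\Pi$ in $q^{(a/(1+\alpha)+o(1))N}$ time. For $a<1+\alpha$, this contradicts SETH by Lemma~\ref{lem:sat}.
\end{proof}

Unlike for \MinRMC, polynomial-time solvability does not extend to any relative radius below~$1$, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:localnp}
For every fixed $q\ge2$ and rational $\rho\in(0,1)$, \MinLRMC{} is NP-hard on instances with $d\ge\rho\ell$.
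\end{proposition}
\begin{proof}
We reduce from binary \textsc{Closest String}~\cite{FL97}. Let $\bT\in\{0,1\}^{n\times k}$ and $d_0<k$ be an instance, and let $L:=\lceil k/(1-\rho)\rceil$. Create the row $0^L*^k$ and, for every $i\in[n]$, the rows $1^L\,\bT[i]$ and $0^L\,\overline{\bT[i]}$, where the bar exchanges $0$ and~$1$. Set $d:=L+d_0$. Then $d\ge L\ge\rho(L+k)$.

The two rows created for~$i$ are at distance $L+k>d$, so the center must have the form $0^Lv$ with $v\in\Sigma^k$. Its distance to $0^L\,\overline{\bT[i]}$ is at most $k\le d$, and its distance to $1^L\,\bT[i]$ is $L+\delta(v,\bT[i])$. Thus it is valid exactly if $\delta(v,\bT[i])\le d_0$ for all~$i$. Replacing symbols of~$v$ outside $\{0,1\}$ by~$0$ increases none of these distances, so the two instances are equivalent.
\end{proof}

\section{Maximization variant}

The cost function $\mu$ gives the corresponding results for \MaxRMC.

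\begin{theorem}\label{thm:max}
Fix $q\ge2$ and a rational $\rho\in[0,1-1/q)$. Then \MaxRMC{} with $d\le\rho\ell+1$ can be solved in $O(n^{\alpha_q(\rho)}\ell)$ time. Under SETH, it cannot be solved in $n^a\ell^{O(1)}$ time for any $1\le a<\alpha_q(\rho)$, even on complete matrices with $d=\lfloor\rho\ell\rfloor+1$.
\end{theorem}
\begin{proof}
Take $c=\mu$, $\tau=1-\rho$, $\lambda=1$, and $t=\ell-d+1$. Then $d\le\rho\ell+1$ means $t\ge\tau\ell$, and $d=\lfloor\rho\ell\rfloor+1$ means $t=\lceil\tau\ell\rceil$. The claims follow from~\eqref{eq:rate} and Lemmas~\ref{lem:list} and~\ref{lem:transfer}.
\end{proof}

A complete matrix with $d=\lfloor\rho\ell\rfloor+1$ is a \textbf{No}-instance precisely when its rows form a code of covering radius at most~$\rho\ell$. So, under SETH, listing the balls around all codewords has the optimal worst-case exponent for verifying such a code.

Koana et al.~\cite{KFN20} asked whether \MaxRMC{} is fixed-parameter tractable for $(d,|\Sigma|)$. For our formalization, the answer is positive.

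\begin{corollary}\label{cor:fpt}
With $q$ as part of the input, \MaxRMC{} can be solved in $q^{4d}(qn\ell)^{O(1)}$ time.
\end{corollary}
\begin{proof}
If $\ell<4d$, try all centers. Otherwise $d\le\ell/4$, and we run the algorithm of Lemma~\ref{lem:list} with $c=\mu$, $\tau=3/4$, and $\lambda=1$. It lists $O(n^{\alpha_q(1/4)})$ vectors in $O(q\ell)$ time each. We have $H_2(1/4)<5/6$, and $H_q(1/4)\le1/4+H_2(1/4)/\log_23<5/6$ for $q\ge3$. Hence $\alpha_q(1/4)<6$ for all~$q$.
\end{proof}

\section{Conclusion}

The linear-time algorithm for binary matrices and radius $\ell-1$ belongs to a family of listing algorithms, one for each fixed alphabet and each rational relative radius above $1-1/q$. Under SETH, every member of this family has the optimal exponent. In particular, among these cases near-linear time is possible only in the one found by Koana et al.~\cite{KFN20}.

The following questions remain open.
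\begin{itemize}
\item What is the exponent of binary \MinLRMC{} with $d=\ell-1$? Theorem~\ref{thm:local} gives $O(n^2\ell)$ time, but its lower bound uses a third symbol.
\item Our hard instances exceed the counting bound of Lemma~\ref{lem:list} by a factor $2^{o(\ell)}$ in the number of rows. Does hardness persist for every~$\rho$ when this factor is polynomial in~$\ell$?
\item Can Theorem~\ref{thm:lower} be based on a weaker hypothesis, such as the hardness of satisfiability for general circuits? Our reduction depends on each constraint inspecting only a few blocks.
\end{itemize}

\end{document}
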